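# Convergence Theorems for Learning Algorithms Annealed by Their Own Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether vanishing learning rate parameters (VLRPs) alone, with no added noise, can take a learning algorithm to the global minima of its energy. Nonincreasing rates that depend only on time cannot: for simple competitive learning there are positive densities for which all of them miss the optimum by an arbitrarily large factor. We then construct a scalar rate that succeeds. It is a temperature multiplied by the Lundberg coefficient of the current update. For stochastic gradient algorithms with state-dependent, anisotropic, non-Gaussian noise, it gives convergence in probability to the global minima, with the sharp constant of simulated annealing. Up to a constant factor, it is the only local rule that always does so. Globally convergent rates for competitive learning are also obtained.

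**Keywords**—Competitive learning, Stochastic gradient algorithm, Global minima, Supermartingale, Simulated annealing, Vanishing learning rate parameters (VLRPs).

## 1. INTRODUCTION

Many learning algorithms, including the Kohonen algorithm without neighbors [1], have the form

$$w(n+1)=w(n)+\eta(n)H(w(n),\xi(n+1)),\qquad EH(x,\xi)=-\nabla U(x), \tag{1}$$

with independent, identically distributed inputs $\xi(n)$. Under the classical conditions

$$\sum_n\eta(n)=\infty, \tag{I}$$

$$\sum_n\eta(n)^2<\infty, \tag{II}$$

one obtains convergence to stationary points of $U$ (see [2,3] for competitive learning). Feng and Tirozzi [4] asked for a general rule for $\eta$ that leads to the global minima. They found one for the model $dX_t=\eta(t)(-\nabla U(X_t)\,dt+dB_t)$, which a change of time reduces to simulated annealing. Their rates are logarithmic and violate (II).

The noise of (1), however, is not a standard Brownian motion. It depends on the state, and it is neither isotropic nor Gaussian. Annealing theorems for recursive algorithms [5,6] inject an artificial Gaussian noise that dominates it. The sharp cooling constant is known for finite chains [7] and for Langevin diffusions [8]. Cooling by the learning rate alone was studied by approximate methods in [9]. In the diffusion approximation, anisotropic noise replaces $U$ by a different potential [10]. For small constant rates, the long-run distribution of (1) was determined rigorously in [11]: it concentrates on states that depend on the noise and need not minimize $U$. Known remedies precondition by an inverse covariance matrix, within a Gaussian approximation [12], or scale an injected noise by the value of $U$ [13,14].

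Can a single positive number $\eta(n)$ correct an arbitrary noise in all directions at once? We show that it can, and that there is essentially one local way to choose it. Section 2 proves that no nonincreasing function of time will do, even for competitive learning with two units. In Section 3, we take $\eta(n)=\varepsilon(n)\theta$, where $\varepsilon(n)$ is a temperature and $\theta$ is the positive root of

$$E\exp\big(\theta\,\nabla U(x)\cdot H(x,\xi)\big)=1,\qquad x=w(n). \tag{2}$$

The root can be estimated from sample updates, and no value of $U$ is needed. Theorem 5 gives global convergence with Hajek's constant, and Theorem 10 gives uniqueness. Theorems 11 and 12 return to competitive learning.

The root in (2) is the adjustment coefficient of risk theory [15]. Our proof uses the exponential tilting of large deviation theory [16], a form of Hajek's weak reversibility [7], and a balance of flows across cuts in the spirit of Connors and Kumar [17]. The estimates we need are proved below.

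## 2. A NONCONVERGENCE THEOREM

### 2.1. Notation and Results

Let the inputs have a positive continuous density $f$ on a convex body $\Omega\subset\mathbb R^M$. The weights $w=(w_1,\dots,w_N)$ are distinct interior points of $\Omega$, with Voronoi cells $\Pi(w)_i$. In simple competitive learning only the winner moves:

$$w_i(n+1)=w_i(n)+\eta(n)\big(\xi(n+1)-w_i(n)\big)\quad\text{if }\xi(n+1)\in\Pi(w(n))_i, \tag{3}$$

where $0<\eta(n)<1$. This is (1) for the distortion

$$U(w)=\frac12\int_\Omega\min_i|x-w_i|^2f(x)\,dx .$$

In this section $\Omega=[0,1]$, $N=2$ and $w_1<w_2$. The algorithm preserves this order. Our inputs consist of two nearby clusters and a faint background.

**DEFINITION 1.** *For small $a>0$, let $\mathcal D_a$ be the set of positive continuous densities with the following properties: $a^3<f<2a^3$ on $[a,1]$; each of $[0,a^2]$ and $[a/2,a/2+a^2]$ has mass greater than $1/3$; and together these two intervals have mass greater than $1-3a^3$.*

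This set is nonempty and open among densities in the uniform norm, so it contains polynomials.

**THEOREM 2.** *Let $a$ be small enough, let $f\in\mathcal D_a$, and let $\eta(n)$ be any nonincreasing sequence in $(0,1)$. Put*

$$p_n=P\Big(U(w(n))<\frac{\min U}{300a}\Big).$$

*(a) If $w_2(0)\ge\sqrt a$, then $p_n\le4a$ for all $n$.*

*(b) If $\eta(n)\to0$ and $\eta(n)\log n\ge10\log(1/a)$ for large $n$, then $p_n\to0$ from every initial state, including a global minimum.*

**PROOF.** Write $y_n=w_2(n)$ and $b=\sqrt a$. Placing one unit in each cluster shows that $\min U\le2a^3$. If $y_n>2a$, one cluster is at distance at least $a/5$ from both units, so $U(w(n))\ge a^2/150$. Hence $p_n\le P(y_n\le2a)$.

The second unit wins only inputs above $y_j/2$. Therefore

$$y_{j+1}\ge(1-\eta(j)/2)\,y_j\ge2^{-\eta(j)}y_j .$$

Suppose $2a<y_j<b$. A decrease requires an input in $[y_j/2,y_j]$, which has probability at most $a^3b$. An input in $[1/2,1]$ has probability at least $a^3/2$ and multiplies $y_j$ by at least $1+\eta(j)\ge2^{\eta(j)}$.

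Fix $k$ and put $s=\log_2(1/(2b))/\eta(k)$. For $j\ge k$ we have $z:=2^{s\eta(j)}\le1/(2b)$. The conditional mean of $(y_{j+1}/y_j)^{-s}$ is then at most

$$1+a^3(z-1)\Big(b-\frac1{2z}\Big)\le1 .$$

Thus $y_j^{-s}$ is a supermartingale while $2a<y_j<b$. Let $E_k$ be the event that $y_n\le2a$ and $k$ is the last time before $n$ with $y_k\ge b$. On this event $y_{k+1}\ge b/2$. Optional stopping gives, for small $a$,

$$P(E_k)\le(4a/b)^s\le a^{40/\eta(k)}. \tag{4}$$

Divide the steps into blocks $0,1,\dots$, closing a block as soon as the sum of its rates reaches 1. The last block may be infinite. Let $j_l$ be the length of block $l$, and put $r_l=a^{9j_l}$ and $r_{-1}=1$. If all inputs of a complete block lie in $[1/2,1]$, then $y\ge1/4\ge b$ at its end. These events are independent, with probabilities at least $(a^3/2)^{j_l}\ge2r_l$.

Let step $k$ lie in block $i$ and step $n-1$ in block $m$. Then $P(E_k)\le\prod_{i<l<m}(1-2r_l)$. Taking the geometric mean with (4), we get

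$$P(E_k)\le a^{20/\eta(k)}\prod_{i<l<m}(1-r_l).$$

Let $a_i\le a$ be the largest value of $a^{1/\eta(k)}$ in block $i$. Monotonicity gives $\eta(k)\le2/j_{i-1}$ for $i\ge1$. Since also $a^{1/\eta(k)}\le\eta(k)$, we have $a^{20/\eta(k)}\le\eta(k)a_ir_{i-1}$. Summing over $k$ yields

$$\sum_kP(E_k)\le4\sum_{i=0}^ma_i\pi_i,\qquad \pi_i=r_{i-1}\prod_{i\le l<m}(1-r_l),\qquad\sum_{i=0}^m\pi_i=1. \tag{5}$$

If $y_0\ge b$, the events $E_k$ cover $\{y_n\le2a\}$. This proves (a).

For a general initial state, we add the probability that $y$ has not reached $b$, which is at most $\pi_0$. In case (b), block $l$ ends at a time $n_l=O(l\log l)$, and $r_l\ge a^9n_l^{-9/10}$ for large $l$. Hence $\sum r_l=\infty$, and each $\pi_i$ tends to zero as $m\to\infty$. Since $a_i\to0$, the bound (5) tends to zero. ∎

### 2.2. Examples

**EXAMPLE 1.** Part (a) applies to $\eta(n)=(n+2)^{-\alpha}$, to constant rates, and to any nonincreasing sequence tuned with full knowledge of $f$. Part (b) applies when $\eta(n)\sim c/\log n$ with $c$ large, and when $\eta(n)\sim c/\sqrt{\log n}$. This is the range proposed in [4]. Here slow cooling takes the algorithm out of the global minimum, although it does the opposite in the Brownian model.

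## 3. A STATE-DEPENDENT FAMILY OF VLRPS

### 3.1. The General Case

Consider (1) in $\mathbb R^d$, and let $\nu_x$ be the law of $H(x,\xi)$. For $c>0$, let $\mathcal M_c$ be the set of laws $\nu$ such that

$$\int e^{c|z|^2}d\nu\le1/c,\qquad \nu\{z:v\cdot z\ge c\}\ge c\quad\text{for all unit vectors }v. \tag{6}$$

The second condition says that the noise can push in any direction. The set $\mathcal M_c$ is weakly compact. The function $\Lambda_\nu(p)=\log\int e^{p\cdot z}d\nu$ and its derivatives in $p$ are jointly continuous on $\mathcal M_c\times\mathbb R^d$. Its Hessian is positive definite, and hence uniformly so for bounded $p$.

**DEFINITION 3.** *The algorithm (1) is admissible if the following hold.*

*(A1) $\nabla U$ is Lipschitz and the sublevel sets of $U$ are compact. The critical set $\mathcal C$ is compact, and $|\nabla U|$ is bounded away from zero outside each neighborhood of it. The set $\mathcal C$ has finitely many components, called classes, and any two points of a class are joined by a rectifiable curve in the class.*

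*(A2) $x\mapsto\nu_x$ is a weakly continuous map into some $\mathcal M_c$.*

The function $U$ is constant on each class. Let $\Gamma(A,B)$ be the infimum of $\max U$ over paths from class $A$ to class $B$, and let $\mathcal G$ be the set of classes of global minima. The *critical depth* is

$$\gamma^*=\max_A\Big(\min_{B\in\mathcal G}\Gamma(A,B)-U(A)\Big).$$

It does not depend on the noise.

**DEFINITION 4.** *If $\nu\in\mathcal M_c$ has mean $m\neq0$, its Lundberg coefficient $\theta(\nu)$ is the positive root of $\Lambda_\nu(-\theta m)=0$. If $m=0$, put $\theta(\nu)=2d/\int|z|^2d\nu$.*

The root exists and is unique. Indeed, $\psi(s)=\Lambda_\nu(-sm/|m|)$ is strictly convex, with $\psi(0)=0$, $\psi'(0)=-|m|$ and $\psi(s)\ge cs+\log c$. Taylor's formula gives $\theta=2/\psi''(s)$ for some $0\le s\le c^{-1}\log(1/c)$. So $\theta$ lies between two positive constants on $\mathcal M_c$. It is continuous where $m\ne0$.

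**EXAMPLE 2.** For a Gaussian law with covariance $\Sigma$,

$$\theta=\frac{2|m|^2}{m\cdot\Sigma m}.$$

Only the variance along the gradient matters. If $\Sigma=I$, then $\theta=2$, and we recover a discrete form of the rule in [4].

**EXAMPLE 3.** Let $H=\pm1$ with probabilities $3/4$ and $1/4$. Then $\theta=2\log3$, whereas the Gaussian law with the same mean and variance has $\theta=8/3$. Thus two moments do not determine $\theta$.

A *cooling sequence with constant* $\gamma\in(0,\infty]$ is a sequence $\varepsilon(n)\downarrow0$ such that $\varepsilon(2n)/\varepsilon(n)\to1$ and $\varepsilon(n)\log n\to\gamma$. We can now state the main theorem.

**THEOREM 5.** *Let (1) be admissible, let $\varepsilon$ be a cooling sequence with constant $\gamma$, and take*

$$\eta(n)=\varepsilon(n)\,\theta(\nu_{w(n)}). \tag{7}$$

*The following hold for every initial state.*

*(a) If $\gamma>\gamma^*$, then $U(w(n))\to\min U$ in probability.*

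*(b) If $\gamma<\gamma^*$, then $\liminf U(w(n))>\min U$ with positive probability.*

*Both statements remain true if $\nu_{w(n)}$ is replaced by the empirical law of $m(n)$ fresh test updates, where $m(n)\to\infty$ arbitrarily slowly. The empirical root is clipped to a fixed compact interval of $(0,\infty)$ containing all $\theta(\nu_x)$, and is replaced by an endpoint when it does not exist.*

In particular, $\varepsilon(n)=1/\sqrt{\log(n+2)}$ works for every admissible algorithm.

We prove the theorem in a slightly wider setting, which Section 3.3 will need. Let $X\subset\mathbb R^d$ be open and convex. Assume that (A1) holds on $\bar X$, that $\nabla U$ is bounded, that $\mathcal C\subset X$, and that the flow of $-\nabla U$ preserves $\bar X$. Normalize $\min U=0$. Let

$$w(k+1)=w(k)+\varepsilon(k)Z(k+1)\in X .$$

Write $P_k$ and $E_k$ for conditioning on the past at time $k$, and $\mu_k$ for the conditional law of $Z(k+1)$. We assume the following.

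**(B1)** The laws $\mu_k$ satisfy the first bound in (6) uniformly, and their means have norm at most $C|\nabla U(w(k))|$. For each compact $K\subset X$, they lie in some $\mathcal M_{c(K)}$ whenever $w(k)\in K$.

**(B2)** There are laws $\mu^x$, continuous in $x\in X\setminus\mathcal C$ and obeying the same bounds, such that the Prokhorov distance from $\mu_k$ to $\mu^{w(k)}$ tends to zero. The convergence is uniform for $w(k)$ outside any neighborhood of $\mathcal C$.

**(B3)** $\int\nabla U(x)\cdot z\,d\mu^x\le-c|\nabla U(x)|^2$ and $\int e^{\nabla U(x)\cdot z}d\mu^x\le1$.

**(B4)** Put $b(x)=\int z\,d\mu^x$ and $b^*(x)=\int ze^{\nabla U(x)\cdot z}d\mu^x$. Solutions of $\dot x=b(x)$ and of $\dot x=-b^*(x)$ that start near $\mathcal C$ stay in a compact subset of $X$, on which the second inequality of (B3) is an equality.

In Theorem 5, take $X=\mathbb R^d$ and let $\mu^x$ be the law of $\theta(\nu_x)H(x,\xi)$. Equality then holds everywhere. Strict convexity gives $\nabla U\cdot b^*>0$, so both flows in (B4) decrease $U$, and (B4) follows. For the empirical rule, Chebyshev's inequality and convexity show that the empirical mean and moment generating function converge in probability, the latter locally uniformly. The convergence is uniform over $\mathcal M_c$. The root therefore converges uniformly where $|m|$ is bounded below, which gives (B2).

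Put $\beta_k=1/\varepsilon(k)$. Let $\mathcal N_A$ be the $r$-neighborhood of the class $A$, with $r$ so small that the closures of these sets are disjoint and lie in $X$. Let $\mathcal N$ be their union, and $\mathcal N_{\mathcal S}$ the union over a set $\mathcal S$ of classes. Let $\sigma_k$ be the first time after $k$ at which $w\in\mathcal N$. We call the trajectory from $k$ to $\sigma_k$ a *leg*.

The first lemma bounds the probability of climbing from above.

**LEMMA 6.** *Given $0<\alpha<1$ and $r$, there are $C,\kappa>0$ such that, for all large $k$, all $h$ and all $j>k$,*

$$P_k\Big(\max_{k<i\le\sigma_k}U(w(i))\ge U(w(k))+h\Big)\le Ce^{-\alpha\beta_kh}, \tag{8}$$

$$P_k(\sigma_k>j)\le C\exp\big(\beta_k[U(w(k))-\kappa(j-k)\varepsilon(j)]\big). \tag{9}$$

*In particular, $\sigma_k<\infty$ almost surely, and $E_k(\sigma_k-k)=O(\beta_k)$ uniformly on sublevel sets of $U$.*

**PROOF.** There is $c_\alpha>0$ such that, for all real $Y$,

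$$e^{\alpha Y}\le\alpha e^Y+1-\alpha-c_\alpha\min(Y^2,1).$$

Take $Y=\nabla U(x)\cdot z$ with $x\notin\mathcal N$. Under $\mu^x$, its mean is bounded away from zero and its second moment is bounded. Hence (B3) gives $\int e^{\alpha Y}d\mu^x\le1-c'$ with $c'>0$.

The increment $\Delta_i=U(w(i+1))-U(w(i))$ satisfies

$$\beta_i\Delta_i\le\nabla U(w(i))\cdot Z(i+1)+C\varepsilon(i)|Z(i+1)|^2 .$$

By (B1) and (B2), for large $i$ the quantity $E_ie^{\alpha\beta_i\Delta_i}$ is always bounded, and is at most $e^{-\kappa}$ when $w(i)\notin\mathcal N$. Since $\beta_k\le\beta_i$ for $i\ge k$, Jensen's inequality shows that

$$\exp\Big(\alpha\beta_k[U(w(j))-U(w(k))]+\kappa\beta_k\sum_{k<i<j}\varepsilon(i)\Big),\qquad k<j\le\sigma_k,$$

is a supermartingale with bounded initial mean. This gives (8) and (9). The last assertions follow by summing (9), using $\varepsilon(j)\ge\varepsilon(k)/2$ for $j\le2k$ and $\varepsilon(j)\ge c/\log j$ afterwards. ∎

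A step longer than $r$ has probability $O(e^{-cr^2\beta_k^2})$, so (8) also controls linearly interpolated legs. Given $\delta>0$ and a bounded range of levels $h$, take $\alpha$ near 1, then $r$ small and $k$ large. For $w(k)\in\mathcal N_A$ we obtain

$$P_k(\text{the interpolated leg reaches level }h)\le e^{-\beta_k(h-U(A)-\delta)}. \tag{10}$$

We turn to lower bounds. Put $t_j=\sum_{k\le i<j}\varepsilon(i)$. We say that a Lipschitz path $\varphi:[0,T]\to X$ *costs at most* $I$ if, for all $\delta,\rho>0$, there is $\rho'>0$ such that

$$P_k\big(|w(j)-\varphi(t_j)|<\rho\text{ whenever }t_j\le T\big)\ge e^{-\beta_k(I+\delta)}$$

for all large $k$, provided $|w(k)-\varphi(0)|<\rho'$. The event involves $O(\beta_k)$ steps. Costs add under concatenation.

**LEMMA 7.** *Assume (B1) and (B2).*

*(a) For each compact $K\subset X$ there are $s_K,C_K>0$ such that a path in $K$ with $|\dot\varphi|\le s_K$ costs at most $C_K\int(|\dot\varphi|+|\nabla U(\varphi)|)^2dt$.*

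*(b) If $\varphi$ avoids $\mathcal C$ and $\dot\varphi=\nabla\Lambda_{\mu^\varphi}(p)$ for a continuous function $p(t)$, then $\varphi$ costs at most $\int(p\cdot\dot\varphi-\Lambda_{\mu^\varphi}(p))\,dt$.*

**PROOF.** We may take $\rho$ small. Let $v_j=(\varphi(t_{j+1})-\varphi(t_j))/\varepsilon(j)$. While $|w(j)-\varphi(t_j)|<\rho$, multiply $\mu_j$ by the density $\exp(p_j\cdot z-\Lambda_{\mu_j}(p_j))$, where $\nabla\Lambda_{\mu_j}(p_j)=v_j$. This change has relative entropy $I_j=p_j\cdot v_j-\Lambda_{\mu_j}(p_j)$.

In case (a), we have $\Lambda_{\mu_j}(p)\ge c|p|+\log c$, so a bounded $p_j$ exists when $|v_j|\le c/2$. Uniform convexity gives $I_j\le C|v_j-\nabla\Lambda_{\mu_j}(0)|^2$. In case (b), continuity and strict convexity give a solution $p_j$ that is uniformly close to $p(t_j)$ for small $\rho$ and large $k$. In both cases $\sum I_j\le\beta_k(I+\delta/3)$, where $I$ is the stated integral.

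Under the new law, the stopped process $w(j)-\varphi(t_j)$ is a martingale with total variance $O(1/\beta_k)$. The log-likelihood ratio is $\sum I_j$ plus a martingale with variance $O(\beta_k)$. So, with new probability tending to one, the process follows $\varphi$ and the likelihood ratio is at most $e^{\beta_k(I+2\delta/3)}$. Returning to the original law proves the lemma. ∎

We shall use four kinds of path.

- A segment of length $\ell$ in a fixed compact set costs $O(\ell)$.
- A curve inside a class, traversed slowly, costs arbitrarily little.
- An orbit of $b$ costs nothing: take $p=0$.
- An orbit of $b^*$ along which equality holds in (B3) costs at most the increase of $U$: take $p=\nabla U$.

The last item is where equation (2) is used. These uphill orbits are in general not reversed downhill orbits. The next lemma shows that they nevertheless find the lowest passes.

**LEMMA 8.** *Let $\mathcal S$ be a nonempty proper set of classes, and put*

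$$t=t(\mathcal S)=\min\{\Gamma(A,B):A\in\mathcal S,\ B\notin\mathcal S\}.$$

*For every $\delta>0$ there are $A\in\mathcal S$ and $B\notin\mathcal S$ such that each point of $A$ is joined to $B$ by a path of cost at most $t-U(A)+\delta$.*

**PROOF.** Call a component of $\{U<t\}$ in $\bar X$ a well. Each well contains a class, because a minimizer of $U$ in it is critical. So there are finitely many wells. Color each class according to whether it belongs to $\mathcal S$. By the minimality of $t$, all classes in a well have the same color, and we give the well this color.

A noncritical point $x$ with $U(x)=t$ lies in the closure of exactly one well. Indeed, the gradient flow carries a whole neighborhood of $x$ into a single well, decreasing $U$ on the way.

A pair of classes attaining $t$ lies in one component of $\{U\le t\}$, since a decreasing intersection of compact connected sets is connected. This component is a finite union of closures of wells and classes of level $t$, and both colors occur in it. Two pieces of opposite colors must therefore meet. Closures of distinct wells meet only at critical points. Hence there are a class $D$ of level $t$ and a well $W$, of opposite colors, with $D\cap\bar W\neq\emptyset$.

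Choose a noncritical $y\in W$ very close to $D$. By (B3) and (B4), $U$ decreases along solutions of $\dot x=b(x)$ and $\dot x=-b^*(x)$ starting from $y$, at a rate bounded below away from $\mathcal C$. Such solutions exist by Peano's theorem. Each stays in $W$ and comes arbitrarily close to a class in $W$.

If $D\in\mathcal S$, take $A=D$. Move inside $D$, step to $y$, follow $b$, and step to a class $B\subset W$. The total cost is arbitrarily small.

If $D\notin\mathcal S$, take $B=D$, and let $A\subset W$ be a class approached by the solution for $-b^*$. Move inside $A$, step onto that solution, follow it backwards to $y$, and step to $D$. The total cost is at most $t-U(A)+\delta$. ∎

The two kinds of estimate together give Gibbs bounds for occupation times.

**LEMMA 9.** *Let $\delta>0$, let $r$ be small, and let $n$ be large. Suppose $w(n)\in\mathcal N_{A_0}$. For a stopping time $\tau$ with $n<\tau\le2n$, put*

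$$g(A)=E_n\#\{n\le k<\tau:w(k)\in\mathcal N_A\},\qquad\Phi(A)=U(A)+\varepsilon(n)\log g(A).$$

*Then, for all classes $A$ and $B$,*

$$\Phi(A)\le\Phi(A_0)+\delta, \tag{11}$$

$$\Phi(A)\le\max\{\Phi(B),\Gamma(A,B)\}+\delta. \tag{12}$$

**PROOF.** Write $\beta=\beta_n$. Let $Q$ be the number of classes and put $\delta'=\delta/(6Q)$. Fix $\mathcal S$ and $t$ as in Lemma 8. A sojourn in $\mathcal S$ begins at a visit to $\mathcal N_{\mathcal S}$ and lasts until the next visit to $\mathcal N\setminus\mathcal N_{\mathcal S}$. We estimate in two ways the mean number of sojourns that begin in $[n,\tau)$.

Take the class $A\in\mathcal S$ of Lemma 8. By compactness of $\bar{\mathcal N}_A$, each visit to $\mathcal N_A$ is followed within $C\beta$ steps by the end of the sojourn, with conditional probability at least $e^{-\beta(t-U(A)+\delta')}$. This end may occur after $\tau$. A sojourn contains at most $C\beta$ such successful visits. The mean number of sojourns is thus at least $g(A)e^{-\beta(t-U(A)+\delta')}/(C\beta)$.

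Every sojourn that begins after time $n$ is preceded by a leg from some $\mathcal N_B$ with $B\notin\mathcal S$. This leg, interpolated, reaches level $t-O(r)$. Applying (10), we obtain

$$e^{\beta(\min_{\mathcal S}\Phi-t-2\delta')}\le e^{\beta(\max_{\mathcal S^c}\Phi-t+2\delta')}+I_{\{A_0\in\mathcal S\}}. \tag{13}$$

Suppose (11) fails. Then between $\Phi(A_0)$ and $\Phi(A)$ there is an open interval of length $6\delta'$ containing no value of $\Phi$. Let $\mathcal S$ consist of the classes above this interval. Since $A_0\notin\mathcal S$, this contradicts (13).

If (12) fails, choose such an interval between $\max\{\Phi(B),\Gamma(A,B)\}$ and $\Phi(A)$. Now $A\in\mathcal S$ and $B\notin\mathcal S$, so $t\le\Gamma(A,B)$. The left side of (13) exceeds each term on the right by a factor of at least $e^{2\beta\delta'}$, again a contradiction. ∎

**PROOF OF THEOREM 5.** (a) Fix $u>0$ so small that all classes outside $\mathcal G$ have $U\ge2u$. Choose $\delta<u$ with $\gamma^*+2\delta<\gamma$, and then $r$ small. Write $\beta=\beta_n$ and $J=\lceil e^{\beta(\gamma^*+2\delta)}\rceil$, so that $J=o(n)$. Let $\tau_k$ be the first time after $k$ at which $w\in\mathcal N_{\mathcal G}$.

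With probability tending to one, $\mathcal N$ is visited during $[n-2J,n-J]$. To see this, fix a large $k_0$. If there is no such visit, then either $\sigma_{k_0}>n-J$, or a later leg starting in $\mathcal N$ covers the whole interval. The first event has vanishing probability. By (9), summed over the starting time, the second has probability $O(\beta e^{-\kappa J/\beta})$.

Suppose the first such visit, at time $k$, is not in $\mathcal N_{\mathcal G}$. Apply (12) with $\tau=\tau_k\wedge2k$ and $B\in\mathcal G$. As $g(B)=0$, we get $g(A)\le e^{\beta(\gamma^*+\delta)}$ for every $A$. Legs have mean length $O(\beta)$, so $E_k(\tau-k)=o(J)$. Thus $\mathcal N_{\mathcal G}$ is visited during $[n-2J,n]$ with probability tending to one. Decomposing at the last visit, we have

$$P(U(w(n))\ge u)\le o(1)+\sum_{j=1}^{2J}P\big(w(n-j)\in\mathcal N_{\mathcal G},\ \tau_{n-j}>n,\ U(w(n))\ge u\big). \tag{14}$$

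Put $k=n-j$. In each event of the sum, the leg from $k$ reaches level $u$. By (8), the terms with $j\le\beta^2$ contribute $O(\beta^2e^{-\beta u/2})$.

For $j>\beta^2$, apply (11) with $\tau=\tau_k\wedge2k$. Now $g(A_0)=1$ and $\Phi(A_0)=0$, so $g(A)\le e^{-\beta_ku}$ for all $A\notin\mathcal G$. It follows that $E_k(\tau-\sigma_k)_+\le C\beta e^{-\beta u/2}$. By (9) and Markov's inequality,

$$P_k(\tau_k>n)\le P_k(\sigma_k-k>j/2)+\frac2jE_k(\tau-\sigma_k)_+\le Ce^{-cj}+\frac{C\beta}je^{-\beta u/2}.$$

Since $\log J=O(\beta)$, the sum in (14) tends to zero.

(b) Let $A^*$ attain the maximum that defines $\gamma^*$. Choose $h$ with

$$U(A^*)+\gamma<h<U(A^*)+\gamma^*,$$

such that neither $h$ nor $h-\gamma$ is a critical value. The component $W$ of $\{U<h\}$ containing $A^*$ contains no global minimum, so $\inf_WU>0$. Let $\mathcal S$ be the set of classes in $W$ with $U<h-\gamma$. Let $\tau_k$ now be the first time after $k$ at which $w$ is in $\mathcal N_{\mathcal S}$ or outside $W$. Take $\delta$ and $r$ small, and recall that $e^{\beta_k\gamma}=k^{1+o(1)}$.

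Start near a class of $W$ outside $\mathcal S$, and apply (12) with $B=A^*$ and $\tau=\tau_k\wedge2k$. For each class $A\subset W$ outside $\mathcal S$ we get $g(A)\le e^{\beta_k(h-U(A)+\delta)}\le k^{1-2c}$, for some $c>0$. By Lemma 6, from any state in $W$ we then have $E_k(\tau_k\wedge2k-k)\le k^{1-c}$. Markov's inequality, applied on a large fixed number of successive subintervals of $[k,2k]$, gives $P_k(\tau_k>2k)\le k^{-2}$.

Next let $w(k)\in\mathcal N_{A_0}$ with $A_0\in\mathcal S$. By (10) and (11),

$$P_k(\tau_k\le2k,\ w(\tau_k)\notin W)\le\sum_Ag(A)e^{-\beta_k(h-U(A)-\delta)}\le Ce^{-\beta_k(h-U(A_0)-2\delta)}.$$

This is summable in $k$. So after a sufficiently late visit to $\mathcal N_{A^*}$, the process stays in $W$ forever with probability at least $1/2$. Such a visit has positive probability, by Lemma 6 and Lemma 7(a). ∎

### 3.2. Uniqueness of the Rule

A *local rule* is a positive Borel function $\lambda$ on $\bigcup_c\mathcal M_c$ that is invariant under orthogonal changes of coordinates. We require that, on each $\mathcal M_c$, it lie between positive constants and be continuous at laws with nonzero mean. Constants, the normalization $(\int|z|^2d\nu)^{-1/2}$, and $\theta$ are all local rules.

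**THEOREM 10.** *Let $\lambda$ be a local rule such that $\lambda/\theta$ is not constant on the laws with nonzero mean. Then there is an admissible algorithm for which the rates $\eta(n)=\varepsilon(n)\lambda(\nu_{w(n)})$ fail: for every cooling sequence and every initial state, $U(w(n))$ does not converge to $\min U$ in probability.*

**PROOF.** Choose laws $\nu^1,\nu^2$ with nonzero means, and numbers $\rho_1,\rho_2$, such that

$$\lambda(\nu^1)/\theta_1<\rho_1<\rho_2<\lambda(\nu^2)/\theta_2,\qquad\theta_i=\theta(\nu^i).$$

By invariance, we may take the means to be $-m_1e_1$ and $m_2e_1$, with $m_1,m_2>0$.

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\chi(s)$ equal 1 on $(-\infty,-1]$ and on $[\ell_1+1,\ell_1+\ell_2+1]$. Let it equal 0 on $[0,\ell_1]$ and on $[\ell_1+\ell_2+2,\infty)$, and be linear in between. Let $\nu_x$ be the mixture $(1-\chi)\nu^1+\chi\nu^2$, translated by $(0,-\delta y/\sqrt{1+|y|^2})$. For small $\delta$ this defines an admissible algorithm, with

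$$U(x)=\int_0^s\big((1-\chi)m_1-\chi m_2\big)+\delta\sqrt{1+|y|^2}.$$

The constant in (A2) does not depend on $\ell_1,\ell_2$. There are three critical points, two of which are minima. Take $m_2\ell_2=m_1\ell_1+C_0$, with $C_0$ fixed so that the right minimum $x^*$ is the only global one. By continuity, we may fix $\delta$ so that $\lambda\le\rho_1\theta_1$ where $\chi=0$, and $\lambda\ge\rho_2\theta_2$ where $\chi=1$.

Let $s(j)$ be the first coordinate of $w(j)$. For $j\ge k$, the process $\exp(\beta_km_1s(j)/\rho_1)$ is a supermartingale while $0\le s(j)\le\ell_1$. Hence, if $s(k)\le0$, the probability of passing $\ell_1$ before returning to $\{s\le0\}$ is at most

$$Ce^{-\beta_kh_1},\qquad h_1=m_1\ell_1/\rho_1. \tag{15}$$

We next build a path from $x^*$ to $\{s=-1/2\}$. Climb the slope of length $\ell_2$ by Lemma 7(b), with $p=-\theta_2m_2e_1/\lambda$. Here $\Lambda(p)=0$, so the cost is at most $m_2\ell_2/\rho_2$. Descend the slope of length $\ell_1$ with $p=0$, at no cost. Join these pieces by three segments, whose costs are bounded independently of $\ell_1,\ell_2$. For large $\ell_1$, the total cost is less than some $h_2<h_1$.

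Suppose that $w(n)\to x^*$ in probability. If $\gamma<h_1$, then (15) is summable. With positive probability the process follows our path at a late time and then stays in $\{s\le\ell_1\}$ forever, a contradiction.

If $\gamma\ge h_1$, choose $h\in(h_2,h_1)$ and put $J=\lceil e^{\beta_nh}\rceil=o(n)$. For $n\le k\le n+J$, consider the following event: $w(k)$ is near $x^*$, the process reaches $\{s\le0\}$ within $C\beta_n$ steps, and it then stays in $\{s\le\ell_1\}$ until time $n+2J$. By (15), this event has probability at least $e^{-\beta_nh_2}/4$ for large $n$. Events whose indices differ by more than $C\beta_n$ are disjoint. Hence $Je^{-\beta_nh_2}=O(\beta_n)$, which is false. ∎

**REMARK 1.** By Example 3, extended by independent Gaussian coordinates if $d>1$, every local rule that uses only the mean and covariance of the update fails for some algorithm. A diffusion approximation therefore cannot identify the correct rule.

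### 3.3. The Case of Competitive Learning

The noise of (3) degenerates when weights collide or reach the boundary, so (A2) does not hold. For one-dimensional inputs, we overcome this by letting each unit use its own coefficient.

Let $\Omega=[0,1]$ and $X=\{0<w_1<\dots<w_N<1\}$. Put $g_i=\partial_iU=\int_{\Pi(w)_i}(w_i-x)f(x)\,dx$. Let $\theta_i(w)$ be the positive root of

$$\int_{\Pi(w)_i}\big(e^{\theta g_i(x-w_i)}-1\big)f(x)\,dx=0. \tag{16}$$

When $g_i=0$, put $\theta_i=2/\int_{\Pi(w)_i}(x-w_i)^2f(x)\,dx$. Near equilibrium, a unit thus learns at a rate inversely proportional to its share of the distortion.

**THEOREM 11.** *Suppose the critical set of $U$ in $\bar X$ has finitely many components, each connected by rectifiable curves. Let the winner $i$ in (3) use the rate $\varepsilon(n)\min\{\theta_i(w(n)),L\}$, where $L$ is large enough and $\varepsilon$ is a cooling sequence with $\varepsilon(0)L<1$. Then conclusions (a) and (b) of Theorem 5 hold, with $\gamma^*$ the critical depth of $U$ on $\bar X$.*

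For polynomial $f$ the critical set is semialgebraic, so the hypothesis holds. In particular, this rule succeeds on the polynomial densities of Theorem 2.

**PROOF.** The gradient of $U$ is Lipschitz on $\bar X$. Its descent flow preserves $\bar X$, since $w-\nabla U(w)\in\bar X$ is the mean of an update with rate 1.

Put $\phi(y)=(e^y-1-y)/y^2$. Both cases of the definition of $\theta_i$ amount to

$$\theta\int_{\Pi(w)_i}(x-w_i)^2\phi\big(\theta g_i(x-w_i)\big)f(x)\,dx=1 .$$

The left side increases strictly from 0 to $\infty$ with $\theta$, and is less than 1 at $\theta=1$. So $\theta_i$ is continuous on $X$, and $\theta_i\ge1$. By convexity, the left side of (16) is nonpositive for $0\le\theta\le\theta_i$. Only one unit moves at each step, so summing over the cells gives (B3), with equality when all $\theta_i\le L$. Conditions (B1) and (B2) hold because each cell extends to both sides of its weight, uniformly on compact subsets of $X$.

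It remains to prove that $\mathcal C\subset X$ and to check (B4). Set $w_0=0$ and $w_{N+1}=1$, and fix $R>1+2\sqrt{\max f/\min f}$. Suppose one of the two gaps adjacent to $w_i$ is positive and at least $R-1$ times the other. Then $-g_i$ points strictly into the larger gap. At a critical point, adjacent gaps are therefore comparable, and all gaps are bounded below. So, for small $\delta<R^{-N-1}$, the set

$$K=\{w:\ w_j-w_i\ge\delta R^{j-i}\ \text{ for }0\le i<j\le N+1\}$$

is a compact neighborhood of $\mathcal C$ in $X$. Take $L\ge\max_{K,i}\theta_i$.

On $K$, the $i$th component of $b$ has the sign of $-g_i$. So does that of $-b^*$, by (16) and the inequality $ye^y>e^y-1$ for $y\ne0$. Suppose the constraint $(i,j)$ is an equality. If $j\le N$, the constraint $(i,j+1)$ gives

$$w_{j+1}-w_j\ge(R-1)(w_j-w_i)\ge(R-1)(w_j-w_{j-1}),$$

so both fields move $w_j$ strictly to the right. Likewise, if $i\ge1$, they move $w_i$ strictly to the left. The constraint $(0,N+1)$ is never an equality. Thus both flows preserve $K$, which proves (B4). ∎

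For $M\ge2$ we have not verified (B4). A cruder rule is available there, because the distortion is itself a moment of the update: $U=\frac12E|H|^2$. The idea of heating where $U$ is large comes from annealing with injected noise [13,14].

**THEOREM 12.** *Let $M$ and $N$ be arbitrary, and suppose that $\min U$ is isolated among the critical values of $U$. There is $q_0$ with the following property. If $q\ge q_0$, $\varepsilon$ is a cooling sequence with $\gamma=\infty$, and $\varepsilon(0)\max U^q<1$, then (3) with*

$$\eta(n)=\varepsilon(n)\,U(w(n))^q$$

*satisfies $U(w(n))\to\min U$ in probability.*

**PROOF.** Let $X$ now be the set of configurations of distinct interior points. It contains the global minima [2].

First, $|\nabla U|$ is bounded below near $\partial X$. Suppose that several units converge to one point, or that a unit converges to $\partial\Omega$. The cells of the units converging to that point cover a fixed neighborhood of it in $\Omega$, so one of them has volume bounded below. This cell lies in a half-space whose boundary is at vanishing distance from its weight. The corresponding component of $\nabla U$ is therefore bounded below. In particular, $\mathcal C$ is a compact subset of $X$.

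Keeping the cells fixed gives $U(x+z)\le U(x)+\nabla U(x)\cdot z+|z|^2/2$. These two facts are all that Lemma 6 needs from (A1). Lemma 7 is local, and applies as well.

Let $u_0=\min U$, and choose $u_0<u_1<u_2$ with no critical value in $(u_0,u_2]$. Absorbing a constant into $\varepsilon$, write the rate as $\varepsilon(n)\lambda$ with $\lambda=(U/u_1)^q$. Let $\mathcal N$ be the $r$-neighborhood of $\mathcal C$, and $\mathcal N_0$ that of the global minima.

Since $H$ is bounded and $e^y\le1+y+y^2$ for $|y|\le1$, there is $c_0>0$ such that $Ee^{s\nabla U\cdot H}\le1$ for $0\le s\le c_0$. So Lemma 6 holds for the function $c_0U/\max\lambda$. Its proof also applies to $c_0U$ until $U$ exceeds $u_1$. A leg from $\mathcal N_0$ therefore reaches level $u_1$ with probability at most $Ce^{-3\beta_kh}$, where $h=c_0(u_1-u_0)/6$ does not depend on $q$.

Every point of a fixed compact neighborhood of $\mathcal C$ can be joined to a global minimum by a path of bounded length in a fixed compact subset of $X$. When $M=1$, we use a minimum with the same ordering. Follow this path until $U\le u_2$, at a speed equal to a small fixed multiple of $\lambda$. The entropy per step in Lemma 7 is then bounded independently of $q$, so the cost is at most $C(u_1/u_2)^q$.

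Continue to $\mathcal N_0$ along the mean flow, at no cost. This flow stays in $X$: each unit moves toward a point of its own cell, so distances between units and to $\partial\Omega$ decay at most exponentially. Choose $q_0$ so that the total cost is less than $h$.

By (9) and compactness, from any state the process reaches $\mathcal N_0$ within $O(\beta_k)$ steps with probability at least $e^{-\beta_kh}/2$. Put $J=\lceil e^{2\beta_nh}\rceil=o(n)$. With probability tending to one, $\mathcal N_0$ is visited during $[n-2J,n-J]$, and $U<u_1$ from then until time $n$.

By (9), with probability tending to one $\mathcal N$ is also visited in the last $\beta_n^2$ steps. For small $r$ this visit must be in $\mathcal N_0$. Given $\delta>0$, take $r$ small and sum (8) over those steps. This gives $P(U(w(n))>u_0+\delta)\to0$. ∎

## 4. CONCLUSIONS

We have studied the question of [4] for the algorithms themselves, with their own noise. A nonincreasing function of time is not a general rule for reaching the global minima. A general rule nevertheless exists for admissible stochastic gradient algorithms. It is the scalar rate

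$$\eta(n)=\frac{\gamma}{\log(n+2)}\,\theta(\nu_{w(n)}),\qquad\gamma>\gamma^*.$$

The threshold $\gamma^*$ is that of classical simulated annealing and cannot be lowered. The factor $\theta$ is unique among local rules, up to a constant. For competitive learning, a version of this rule has the same sharp threshold for one-dimensional inputs, and a power of the distortion gives global convergence in every dimension.

Convergence is in probability, and the cooling is logarithmically slow. We have not decided the case $\gamma=\gamma^*$, nor obtained a sharp constant for competitive learning with $M\ge2$. The Kohonen algorithm with a nontrivial neighborhood function in general has no energy [18], and is not covered by these theorems.

## REFERENCES

1. T. Kohonen, *Self-Organization and Associative Memory*, 3rd Edition, Springer-Verlag, Berlin, (1989).
2. G. Pagès, A space quantization method for numerical integration, *J. Comput. Appl. Math.* **89**, 1–38, (1998).
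3. S. Dasgupta, G. Mahajan and G. So, Convergence of online $k$-means, arXiv:2202.10640, (2022).
4. J.F. Feng and B. Tirozzi, Convergence theorems for the Kohonen feature mapping algorithms with VLRPs, *Computers Math. Applic.* **33** (3), 45–63, (1997).
5. H.J. Kushner, Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: Global minimization via Monte Carlo, *SIAM J. Appl. Math.* **47**, 169–185, (1987).
6. S.B. Gelfand and S.K. Mitter, Recursive stochastic algorithms for global optimization in $\mathbb R^d$, *SIAM J. Control Optim.* **29**, 999–1018, (1991).
7. B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* **13**, 311–329, (1988).
8. R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, *J. Funct. Anal.* **83**, 333–347, (1989).
9. T.M. Heskes, E.T.P. Slijpen and B. Kappen, Cooling schedules for learning in neural networks, *Phys. Rev. E* **47**, 4457–4464, (1993).
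10. P. Chaudhari and S. Soatto, Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks, arXiv:1710.11029, (2017).
11. W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241, (2024).
12. S. Mandt, M.D. Hoffman and D.M. Blei, Stochastic gradient descent as approximate Bayesian inference, *J. Mach. Learn. Res.* **18** (134), 1–35, (2017).
13. H. Fang, M. Qian and G. Gong, An improved annealing method and its large-time behavior, *Stoch. Proc. Appl.* **71**, 55–74, (1997).
14. B. Engquist, K. Ren and Y. Yang, An algebraically converging stochastic gradient descent algorithm for global optimization, arXiv:2204.05923, (2022).
15. S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd Edition, World Scientific, Singapore, (2010).
16. M.I. Freidlin and A.D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer-Verlag, New York, (1984).
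17. D.P. Connors and P.R. Kumar, Simulated annealing type Markov chains and their order balance equations, *SIAM J. Control Optim.* **27**, 1440–1461, (1989).
18. E. Erwin, K. Obermayer and K. Schulten, Self-organizing maps: Ordering, convergence properties and energy functions, *Biol. Cybern.* **67**, 47–55, (1992).
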